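\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\DeclareMathOperator{\mean}{\mathbb{E}}
\newcommand{\kmv}{\textsf{KMV}}
\newtheorem{thm}{Theorem}

\begin{document}

\title{A Short Proof of the Compression Limit for $k$-Minimum Value Sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $k$-Minimum Values (\kmv) sketch retains the $k$ smallest of $n$ hash keys drawn from a space of size $s$.
Dickens, Bax, and Saydakov showed that its entropy, which limits all lossless compression, is about $k[\ln s - \ln(n+1) + 1]$.
We give a short, elementary proof.
The differences between successive keys are exchangeable, so the entropy per key cannot increase with $k$.
That leaves only the cases $k = 1$ and $k = n$, which take a few lines each.

The same argument supplies the error bound, and improves it.
For all $1 \le k \le n \le s$, the estimate is an upper bound on the entropy, and it is too large by at most $\frac{n}{s} + \frac{\ln(n+1)}{n}$ nats per key.
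\end{abstract}

\section{Introduction}

A system that counts distinct items over many data sets can keep a small sketch of each set and answer queries by merging sketches.
The $k$-minimum values (\kmv) sketch \cite{baryossef} is a common choice, in part because it handles intersections and differences as well as unions \cite{dasgupta}.
It hashes every item and retains the $k$ smallest distinct keys.
When sketches are archived in large numbers, it becomes important to know how many bits each one really needs.

Dickens, Bax, and Saydakov \cite{dbs} answered that question by estimating the entropy $H_k$ of the $k$ smallest members of a uniformly random set of $n$ keys out of $s$.
Their main theorem \cite[Theorem 3]{dbs} says that, for $n \ll s$,
\begin{equation}
H_k \approx k[\ln s - \ln(n+1) + 1].
\tag{$\dagger$}\label{eq:main}
\end{equation}
A companion result \cite[Theorem 4]{dbs} makes this precise: the error is $O(\max(\frac{n \ln n}{s}, \frac{\ln k}{k}))$ bits per key.
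We prove both statements with one short argument.

\textbf{Related Work.}
The only earlier proof of \eqref{eq:main} that we know is the one in \cite{dbs}.
It conditions on the $k$th smallest key, which splits the entropy into two sums, and replaces that key's distribution by a continuous Beta distribution.
It then evaluates the sums through the differential entropy and logarithmic moment of that distribution, approximating digamma functions, factorials, and a binomial coefficient along the way.
A second proof revisits the approximations to bound their errors.
We take the successive-difference view of the sketch from the same paper.
Its authors use that view for compression, and they deduce from \eqref{eq:main} that a sketch has about $k$ times the entropy of one difference.

The entropy of sorted or unordered samples has been studied by Wong and Chen \cite{wong} and by Varshney and Goyal \cite{varshney}, and that of consecutive order statistics from a continuous distribution by Park \cite{park}.
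For the entropy of other distinct counting sketches, see \cite{lang,pettie}.

Our tools are classical.
The symmetry of spacings is well known \cite{pyke}.
The argument that entropy per symbol cannot increase with block length goes back to Shannon \cite{shannon}, and for exchangeable variables it is a case of Han's inequality \cite{han}.
Our bound for one key is the usual maximum-entropy argument for a given mean \cite[Chapter 12]{cover}.
Controlling a few exchangeable coordinates through the entropy of all of them is familiar from conditional limit theorems \cite{csiszar}; see \cite[Lemma 8]{ottolini} for a recent use, in relative-entropy form, on random allocations.
We prove what we need from these ideas directly.

\textbf{Contributions.}
We observe that symmetry reduces \eqref{eq:main} to a sketch with one key and a sketch with all $n$ keys.
The first needs only a mean, and the second needs only a count of subsets.
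The distribution of the $k$th key never appears, and there is no continuous model to compare with the discrete one.
Every step is an identity or an explicit inequality, so no separate error analysis is required.
The resulting bound is also stronger, as Table \ref{tab:summary} shows.

\begin{table}[hb]
\caption{Guarantees for the estimate \eqref{eq:main}.}
\label{tab:summary}
\centering
\begin{tabular}{@{}lll@{}} \toprule
 & Theorems 3, 4 of \cite{dbs} & This paper \\ \midrule
Range & $n \ll s$ & $1 \le k \le n \le s$ \\[2pt]
Error (nats per key) & $O(\max(\frac{n \ln n}{s}, \frac{\ln k}{k}))$ & $\le \frac{n}{s} + \frac{\ln(n+1)}{n}$ \\[2pt]
Direction of error & not specified & never too low \\ \bottomrule
\end{tabular}
\end{table}

\textbf{Paper Outline.}
The whole argument for \eqref{eq:main} is in the proofs of Theorems \ref{thm:sym} and \ref{thm:main}.
\textbf{Section \ref{sec:notation}} sets up the model.
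\textbf{Section \ref{sec:sym}} proves the symmetry and reduces the problem to $k = 1$ and $k = n$.
\textbf{Section \ref{sec:zeros}}, which the main proof does not use, applies the symmetry to the compression method of \cite{dbs}.
\textbf{Section \ref{sec:main}} settles the two extreme cases.
\textbf{Section \ref{sec:discussion}} discusses tightness and further questions.
\textbf{Appendix \ref{sec:deferred}} contains two short side calculations.

\section{Model, Assumptions, and Notation} \label{sec:notation}

Fix integers $1 \le k \le n \le s$.
As in \cite[Theorem 3]{dbs}, the hash keys form a uniformly random size-$n$ subset $N$ of $\{1, \ldots, s\}$.
List its elements as $X_1 < \cdots < X_n$.
The sketch is $\{X_1, \ldots, X_k\}$, and $H_k$ is its entropy in nats.
(This is called $H_{K|N}$ in \cite{dbs}.)
Write
\begin{equation*}
L = \ln s - \ln(n+1) + 1
\end{equation*}
for the entropy per key predicted by \eqref{eq:main}.

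Put $X_0 = 0$ and $X_{n+1} = s+1$, and define the successive differences
\begin{equation*}
\Delta_i = X_i - X_{i-1}, \qquad 1 \le i \le n+1.
\end{equation*}
The sketch and the first $k$ differences determine each other, so
\begin{equation}
H_k = H(\Delta_1, \ldots, \Delta_k). \label{eq:diffs}
\end{equation}

We use three textbook facts about random variables with finitely many values \cite[Chapter 2]{cover}.
The chain rule says $H(Y_1, \ldots, Y_k) = \sum_i H(Y_i \mid Y_1, \ldots, Y_{i-1})$.
Removing a condition cannot lower entropy: $H(Y \mid Z, Z') \le H(Y \mid Z)$.
Jensen's inequality gives $\mean \ln Y \le \ln \mean Y$ for $Y > 0$.
The link to compression is that every uniquely decodable binary code for the sketch has expected length at least $H_k / \ln 2$ \cite[Chapter 5]{cover}.

\section{Successive Differences -- Symmetry} \label{sec:sym}

Think of the keys as $n$ cuts in a segment of length $s+1$.
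Rearranging the pieces gives another set of cuts that is just as likely.
So every piece has the same distribution, and having seen more pieces can only make the next one easier to predict, on average.

\begin{thm} \label{thm:sym}
The differences $\Delta_1, \ldots, \Delta_{n+1}$ are exchangeable: permuting them does not change their joint distribution.
Each has mean $\frac{s+1}{n+1}$, and
\begin{equation}
\frac{H_n}{n} \le \frac{H_k}{k} \le H_1. \label{eq:sandwich}
\end{equation}
\end{thm}

\begin{proof}
The map $N \mapsto (\Delta_1, \ldots, \Delta_{n+1})$ is a bijection onto the set of $(n+1)$-tuples of positive integers with sum $s+1$; partial sums give its inverse.
So the tuple of differences is uniform on a set that is closed under permuting coordinates, and it is therefore exchangeable.
In particular, the $n+1$ means are equal, and they sum to $s+1$.

Let $a_i = H(\Delta_i \mid \Delta_1, \ldots, \Delta_{i-1})$.
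For $1 \le i < n$, removing the condition $\Delta_1$ and then using exchangeability gives
\begin{equation*}
a_{i+1} \le H(\Delta_{i+1} \mid \Delta_2, \ldots, \Delta_i) = a_i.
\end{equation*}
By \eqref{eq:diffs} and the chain rule, $H_k / k$ is the average of $a_1, \ldots, a_k$.
Running averages of a nonincreasing sequence are nonincreasing, which proves \eqref{eq:sandwich}.
\end{proof}

\section{Savings from Leading Zeros} \label{sec:zeros}

Before finishing the entropy estimate, we note what the symmetry says about achievable savings.
The method of \cite{dbs} discards the leading zeros that $\Delta_1, \ldots, \Delta_k$ have in common.
It stores the number $W$ of binary digits in the largest of them, followed by $W$ bits for each difference.

\begin{thm} \label{thm:zeros}
For all $1 \le k \le n \le s$,
\begin{equation*}
\mean W \le \log_2 s - \log_2 n + \log_2(2 + \ln k) + 1.
\end{equation*}
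\end{thm}

(Appendix \ref{sec:deferred} has the proof.)
An uncompressed key takes $\log_2 s$ bits.
So, apart from the header that records $W$, the expected saving is at least $\log_2 n - \log_2(2 + \ln k) - 1$ bits per key.
The next section shows that no code can save more than $\log_2 n + O(1)$.

\section{Entropy for the Least $k$ Keys} \label{sec:main}

We can now prove \eqref{eq:main}, with an explicit error term.

\begin{thm} \label{thm:main}
Let $1 \le k \le n \le s$, and let $H_k$ be the entropy of the $k$ smallest elements of a uniformly random size-$n$ subset of $\{1, \ldots, s\}$.
Then, with $L = \ln s - \ln(n+1) + 1$,
\begin{equation}
L - \frac{n}{s} - \frac{\ln(n+1)}{n} \;\le\; \frac{H_k}{k} \;\le\; L. \label{eq:bounds}
\end{equation}
\end{thm}

For example, take $s = 2^{63}$, $n = 2^{23}$, and $k = 2^{12}$, which is the scale of \cite[Table I]{dbs}.
The entropy is about $21{,}219$ bytes, and \eqref{eq:bounds} determines it to within $0.012$ bits for the entire sketch.

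\begin{proof}
By \eqref{eq:sandwich}, it suffices to prove the upper bound for $k = 1$ and the lower bound for $k = n$.

\textbf{One key.}
Let $p(d) = \Pr(\Delta_1 = d)$, let $m = \frac{s}{n+1}$, and let $w(d) = e^{-(d - 1/2)/m}$.
Theorem \ref{thm:sym} gives $\mean \Delta_1 \le m + \frac{1}{2}$, so $\mean \ln w(\Delta_1) \ge -1$.
Summing a geometric series and using $\sinh x \ge x$ for $x \ge 0$,
\begin{equation*}
\sum_{d \ge 1} w(d) = \frac{1}{2 \sinh \frac{1}{2m}} \le m.
\end{equation*}
Hence, by Jensen's inequality,
\begin{equation*}
H_1 - 1 \le \mean \ln \frac{w(\Delta_1)}{p(\Delta_1)} \le \ln \sum_{d \ge 1} w(d) \le \ln m.
\end{equation*}
That is, $H_1 \le L$.

\textbf{All keys.}
For $k = n$ the sketch is $N$ itself, which is uniform over $\binom{s}{n}$ sets.
Since the logarithm is increasing,
\begin{align*}
H_n &= \sum_{j = s-n+1}^{s} \ln j - \sum_{j=1}^{n} \ln j \\
&\ge \int_{s-n}^{s} \ln x \, \mathrm{d}x - \int_{1}^{n+1} \ln x \, \mathrm{d}x \\
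&= s \ln s - (s-n) \ln(s-n) - (n+1) \ln(n+1),
\end{align*}
where $0 \ln 0 = 0$.
From $\ln(1 - x) \le -x$ we get $(s-n)\ln(s-n) \le (s-n)(\ln s - \frac{n}{s})$.
Therefore
\begin{align*}
H_n &\ge n \ln s + n - \frac{n^2}{s} - (n+1) \ln(n+1) \\
&= nL - \frac{n^2}{s} - \ln(n+1).
\end{align*}
Dividing by $n$ completes the proof.
\end{proof}

Weakening \eqref{eq:bounds} recovers the error bound in the form stated in \cite{dbs}:

\begin{thm} \label{thm:err}
For $2 \le k \le n \le s$, the estimate \eqref{eq:main} is accurate to within $5 \max(\frac{n \ln n}{s}, \frac{\ln k}{k})$ bits per key.
\end{thm}

(Appendix \ref{sec:deferred} has the arithmetic.)
At $k = 1$ this form of the bound cannot be read literally: for $k = n = 1$ it is zero, while $L - H_1 = 1 - \ln 2$.
Theorem \ref{thm:main} covers $k = 1$ with no exception.

\section{Discussion} \label{sec:discussion}

We have shown that the entropy per key of a \kmv{} sketch lies between its values for one key and for all keys (Theorem \ref{thm:sym}), and that both are close to $\ln s - \ln(n+1) + 1$ (Theorem \ref{thm:main}).
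This explains why the entropy per key in \eqref{eq:main} does not depend on $k$.

Neither error term in \eqref{eq:bounds} can be improved in order by a bound that is independent of $k$.
To see this, apply $\ln(s - i) \le \ln s - \frac{i}{s}$ and the standard bound $n! \ge \sqrt{2 \pi n}\,(n/e)^n$ to $H_n = \ln \binom{s}{n}$.
Together with $\ln(1 + \frac{1}{n}) \le \frac{1}{n}$, they give
\begin{equation*}
L - \frac{H_n}{n} \ge \frac{n-1}{2s} + \frac{\ln(2 \pi n) - 2}{2n}.
\end{equation*}
For large $n$, that is about half of the error allowed by \eqref{eq:bounds}.

One direction for further work is to treat sketches whose number of retained keys is itself random, as the Theta sketch framework permits \cite{dasgupta}.
Another is to compress several sketches jointly when their data sets overlap.
It would be useful to know whether symmetry again reduces those problems to a few extreme cases.

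\appendices

\section{Deferred Proofs} \label{sec:deferred}

\begin{proof}[Proof of Theorem \ref{thm:zeros}]
For an integer $0 \le t \le s - n$, we have $\Delta_1 > t$ exactly when $N$ avoids $\{1, \ldots, t\}$.
So
\begin{equation*}
\Pr(\Delta_1 > t) = \prod_{i=0}^{n-1} \left(1 - \frac{t}{s-i}\right) \le e^{-nt/s},
\end{equation*}
and for larger $t$ the probability is zero.
Let $M = \max_{i \le k} \Delta_i$.
Exchangeability and a union bound give $\Pr(M > t) \le \min(1, k e^{-nt/s})$.
This bound is nonincreasing in $t$, so
\begin{align*}
\mean M = \sum_{t \ge 0} \Pr(M > t)
&\le 1 + \int_0^\infty \min(1, k e^{-nx/s}) \, \mathrm{d}x \\
&= 1 + \frac{s}{n}(1 + \ln k) \le \frac{s}{n}(2 + \ln k).
\end{align*}
Finally, $W \le 1 + \log_2 M$, so Jensen's inequality gives $\mean W \le 1 + \log_2 \mean M$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:err}]
Since $n \ge 2$, we have $\frac{n}{s} \le \frac{1}{\ln 2} \cdot \frac{n \ln n}{s}$.
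Since $\frac{\ln(x+1)}{x}$ is decreasing for $x > 0$, and $k + 1 \le k^2$,
\begin{equation*}
\frac{\ln(n+1)}{n} \le \frac{\ln(k+1)}{k} \le \frac{2 \ln k}{k}.
\end{equation*}
Substitute both bounds into \eqref{eq:bounds} and divide by $\ln 2$ to convert to bits.
The resulting constant is $(2 + \frac{1}{\ln 2}) / \ln 2 < 5$.
\end{proof}

\end{document}
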